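\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\let\vec\mathbf
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\vec{K}}
\newcommand{\G}{\vec{G}}
\newcommand{\D}{\vec{D}}
\newcommand{\I}{\vec{I}}
\newcommand{\R}{\vec{R}}
\newcommand{\Q}{\vec{Q}}
\newcommand{\bP}{\vec{P}}
\newcommand{\bS}{\vec{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{When Batch Normalization Whitens Deep ReLU Networks:\\ A Cubic Width Threshold and Spontaneous Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch Normalization (BN) is widely believed to whiten the hidden representations of deep networks. For ReLU networks, existing theory assumes this or derives it from unproved hypotheses. We show that it fails even on white inputs, unless the network is extremely wide. Consider a white batch of $n$ samples in a randomly initialized BN ReLU network of width $m$. If $m\gg n^3$, the batch stays white for $\exp(n^{c})$ layers. If $n^{3/2}\ll m\ll n^3$, then at depth $m^{1/3}$, up to logarithms, exactly one sample takes a universal fraction of the batch variance, about $20.7\%$, and keeps it. If $m\ll n^{3/2}$, then by that depth a vanishing fraction of the samples has taken almost all of the variance. The same three regimes occur at infinite width for Gaussian inputs, with thresholds $n^2$ and $n$ in the input dimension. This disproves, for ReLU, the convergence assumption of the mean field theory of BN.
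\end{abstract}

\section{Introduction}
Batch Normalization (BN) \cite{ioffe} is a standard component of deep networks, and much of its theory points to one mechanism: it whitens the data that pass through it. Ergen et al.\ \cite{ergen} made this precise for training. Their convex reformulation of a two-layer BN network sees only the whitened data matrix, and they trace the bias of Gradient Descent (GD) to the singular values of the centered input of the layer. In a deep network, this input is the output of many earlier BN layers. Whether such layers produce a white representation has remained open for ReLU activations. We study this question at initialization and find that the answer depends sharply on the width and the batch size.

\subsection{Related Work}
\textbf{Whitening by BN:} Yang et al.\ \cite{yang} derived the recursion for the Gram matrix of a batch at infinite width. They found a permutation-symmetric fixed point, called BSB1, which is white after centering. They proved that it attracts globally for linear activations and locally for ReLU. They saw symmetry breaking for rapidly growing activations, but their simulations for ReLU converged to BSB1. Such convergence is their Assumption 1, under which they compute the rate of gradient explosion. At finite width, Daneshmand et al.\ \cite{rank,orth} proved rank and orthogonality bounds for linear activations and conjectured similar behavior for nonlinear ones. Joudaki et al.\ \cite{joudaki} bounded the deviation from BSB1 by roughly $n/\sqrt m$ at large depth. Their bound assumes geometric ergodicity and depends on the mixing rate.

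\textbf{Outliers in Normalized Networks:} Labatie \cite{labatie} observed growing kurtosis in deep BN networks. The work closest to ours is by Nachum et al.\ \cite{nachum}, who kept centering and ReLU but removed the rescaling step. They observed that one sample breaks away, proved this in a simplified model, and showed that the resulting configuration is stable. They left the complete BN layer open. We analyze the complete layer, in which rescaling opposes the outlier. This opposition produces the cubic threshold and the constant $20.7\%$.

\subsection{Our Contributions}
\begin{itemize}
\item We prove that a deep BN ReLU network keeps a white batch white if $m\ge n^{3+\epsilon}$, and that it does not if $n^\epsilon\le m\le n^{3-\epsilon}$. We locate the depth of failure up to logarithmic factors. The proofs concern the actual finite network and use no mixing assumption.
\item We identify what replaces whitening. Above width $n^{3/2}$ there is a single persistent outlier of universal size. Below it, the variance collapses onto $o(n)$ samples.
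\item We show that the infinite-width recursion fails to converge to BSB1 for typical Gaussian inputs of full rank.
\end{itemize}

\subsection{Preliminaries}
\textbf{Notation:} Bold letters denote vectors and matrices. We write $\|\cdot\|_2$ for the Euclidean or spectral norm and $\|\cdot\|_{\max}$ for the largest absolute entry. Error terms in matrix identities are entrywise. We set $L=\log n$ and $\G=\I-\frac1n\vec 1\vec 1^T$, and call $\K$ centered if $\K\vec 1=\vec 0$. Throughout, $\epsilon\in(0,1/10]$ is fixed and $n\to\infty$. ``With high probability'' (w.h.p.) means with probability tending to one. All $o(\cdot)$ terms are uniform over samples and layers.\footnote{All proofs are given in the Appendix.}

We use the architecture of \cite{ergen} at the standard initialization, with unit BN scale and zero shift:
\[
\vec A^{(0)}=\vec X\in\mathbb R^{n\times d},\qquad
\vec Z^{(l)}=\mathrm{BN}\big(\vec A^{(l)}\vec W^{(l+1)}\big),\qquad
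\vec A^{(l+1)}=\big(\vec Z^{(l)}\big)_+\in\mathbb R^{n\times m}.
\]
The weights are i.i.d.\ centered Gaussians, and BN maps each column $\vec y$ to $\G\vec y/\|\G\vec y\|_2$ (to zero if $\G\vec y=\vec 0$). We study the centered Gram matrix and the \emph{share} of sample $i$ in the batch variance,
\[
\K^{(l)}\propto\G\vec A^{(l)}\vec A^{(l)T}\G,\qquad
V_i^{(l)}=\frac1m\sum_{j=1}^m\big(Z^{(l)}_{ij}\big)^2,\qquad \sum_iV_i^{(l)}=1 .
\]
Given $\K^{(l)}$, the columns of $\vec Z^{(l)}$ are independent copies of $\vec h/\|\vec h\|_2$ with $\vec h\sim\mathcal N(\vec 0,\K^{(l)})$. Hence $\K^{(l)}$ is a Markov chain, and we may rescale it freely. At infinite width, averages over columns are replaced by expectations, which gives the recursion of \cite{yang}.

A batch is \emph{white} if $\K=\G$. For example, the whitened data matrix of \cite{ergen} is white when $\vec X$ has full row rank. We call the shares \emph{uniform} if $nV_i=1+o(1)$ for every $i$.

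\subsection{Overview of Our Results}
We treat two settings together, each with a depth scale $N$ and a horizon $l_{\max}$.
\begin{itemize}
\item[(F)] \emph{Finite width and white inputs:} $\|\K^{(0)}-\G\|_{\max}\le n^{-\epsilon}m^{-1/3}$. Here $N=m^{1/3}$ and $l_{\max}=\exp(n^{\epsilon/100})$.
\item[(I)] \emph{Infinite width and Gaussian inputs:} the entries of $\vec X$ are i.i.d.\ $\mathcal N(0,1/d)$. Here $N=d^{1/2}$ and $l_{\max}=\infty$.
\end{itemize}
The results are as follows, where $\ll$ hides an arbitrarily small power of $n$.
\begin{center}
\begin{tabular}{llll}\toprule
Setting (F)&Setting (I)&Behavior&Theorem\\\midrule
$m\gg n^3$&$d\gg n^2$&the batch stays white&\ref{th:white}\\
$n^{3/2}\ll m\ll n^3$&$n\ll d\ll n^2$&one sample takes and keeps $20.7\%$&\ref{th:one}\\
$1\ll m\ll n^{3/2}$&$1\ll d\ll n$&$o(n)$ samples take almost everything&\ref{th:collapse}\\\bottomrule
\end{tabular}
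\end{center}
Informally, the excess squared norm $x$ of a sample changes in one layer by
\[
-\text{(restoring rate)}\cdot x+\frac{x^2}{4(\pi-1)}+\text{noise of size }m^{-1/2}.
\]
The last two terms balance at $x\approx m^{-1/3}$, as in the classical theory of noisy intermittency \cite{hirsch}. The restoring rate is of order $1/n$ in a white batch. Once an outlier has formed, it shifts the batch mean and raises the rate to order $1/\sqrt n$. Comparing $m^{-1/3}$ with these two rates gives the two thresholds.

\section{The Action of One Layer}
We first separate the rescaling from the rest of the layer. Let
\[
a=\frac{\pi}{2(\pi-1)}\approx0.733,\qquad b=\frac1{\pi-1}=2a-1,\qquad
\nu(\rho)=b\big(\sqrt{1-\rho^2}+\rho\arcsin\rho-1\big).
\]
For standard Gaussians $g,g'$ with correlation $\rho$, the arc-cosine formula \cite{cho} reads
$4a\,\E[g_+g'_+]=\kappa(\rho):=b+a\rho+\nu(\rho)$.
The function $\nu$ is even and has nonnegative Taylor coefficients. Moreover, $\nu(1)=1-a$, $\nu(\rho)\le\rho^2$ and $\nu'(\rho)=b\arcsin\rho$.

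For a centered $\K\succeq0$, put $r_i=\sqrt{K_{ii}}$, $\rho_{ij}=K_{ij}/(r_ir_j)$ and $B_{ij}=r_ir_j\nu(\rho_{ij})$, and define
\begin{equation}\label{eq:R}
\cR(\K)=\G\,[r_ir_j\kappa(\rho_{ij})]_{ij}\,\G=a\K+b(\G\vec r)(\G\vec r)^T+\G\vec B\G .
\end{equation}
For $\vec h\sim\mathcal N(\vec 0,\K)$, let $\sigma^2=\|\vec h\|_2^2/n$, $\chi=\E\sigma^{-2}$ and $\vec F(\vec h)=4a\,\G\vec h_+\vec h_+^T\G$. An infinitely wide layer maps $\K$ to $\cT(\K)=\chi^{-1}\E[\sigma^{-2}\vec F(\vec h)]$. The following representation is due to Yang et al.\ \cite[Theorem 3.2]{yang}.

\begin{lem}\label{lem:mix}
Suppose $\chi<\infty$. Let $\Phi(t)=\det(\I+t\K/n)^{-1/2}$, let $t\ge0$ have density $\Phi(t)/(2\chi)$, and put $\K_t=\K(\I+t\K/n)^{-1}$. Then $\cT(\K)=\E_t\,\cR(\K_t)$.
\end{lem}

\section{Whitening Regime ($N\gg n$)}
Near a white batch we rescale so that $\K=\G+\D$ with $\tr\D=0$. We write $\delta_i=D_{ii}$, $\delta=\max_i|\delta_i|$ and $\omega=\max_{i\ne j}|D_{ij}|$. A superscript $+$ marks the same quantities for $\cT(\K)$.

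\begin{lem}\label{lem:white}
If $\delta,\omega\le n^{-3\epsilon/4}$, then
\begin{align*}
\delta_i^+&=\delta_i-\frac{3-a}{n}\,\delta_i+\frac b4\Big(\delta_i^2-\frac1n\sum_j\delta_j^2\Big)+O\Big(\delta^3+\omega^2+\frac\omega n+n^{-9}\Big)+o\Big(\frac\delta n\Big),\\
\omega^+&\le\tfrac34\,\omega+O(\delta^2+\delta/n+n^{-9}).
\end{align*}
\end{lem}

\begin{theo}\label{th:white}
Suppose $N\ge n^{1+\epsilon}$. Then w.h.p., at every layer $l\le l_{\max}$, the shares are uniform and $\|\K^{(l)}-\G\|_2=o(1)$.
\end{theo}

\begin{remark}
The linear term in Lemma \ref{lem:white} agrees with the eigenvalue in \cite[Theorem 3.7]{yang}. The quadratic term overtakes it at $\delta_i\approx19/n$. This barrier is substantial for small batches, which may explain why simulations suggested global convergence.
\end{remark}

\section{Single-Outlier Regime ($\sqrt n\ll N\ll n$)}
For $g\sim\mathcal N(0,1)$, let $\lambda_*$ be the unique positive fixed point of
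\begin{equation}\label{eq:f}
f(\lambda)=\frac{\pi}{\pi-1}\cdot\frac{V(\lambda)}{1-V(\lambda)},\qquad\text{where } V(\lambda)=\E\frac{\lambda g^2}{1+\lambda g^2}.
\end{equation}
Numerically, $\lambda_*\approx0.383$ and $V_*:=V(\lambda_*)\approx0.207$.

\begin{theo}\label{th:one}
Suppose $n^{1/2+\epsilon}\le N\le n^{1-\epsilon}$. Then w.h.p.\ the shares are uniform for $l\le N/L^{10}$, and there is an index $i_*$ such that for all $N\le l\le l_{\max}$,
\[
V^{(l)}_{i_*}=V_*+o(1),\qquad
V^{(l)}_i=\frac{1-V_*+o(1)}{n}\quad(i\ne i_*),\qquad
\frac{\tr\K^{(l)}}{\|\K^{(l)}\|_2}=1+\frac1{\lambda_*}+o(1).
\]
In setting (I), $i_*$ is the input of largest norm.
\end{theo}

Convergence to BSB1 would make all shares tend to $1/n$. Taking $d=\lceil n^{3/2}\rceil$ gives the following.

\begin{cor}
For ReLU and every sufficiently large batch size, Assumption 1 of \cite{yang} is false. It fails w.h.p.\ for Gaussian inputs of dimension $\lceil n^{3/2}\rceil$.
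\end{cor}

\begin{remark}
The stable rank of the centered representation drops to about $3.61$, whatever the batch size. Hence for $n^2\ll m\ll n^3$, no bound of order $n/\sqrt m$ on the deviation from BSB1 can hold at all large depths with constants independent of $n$ and $m$. The result also bears on \cite[Theorem 5.1]{ergen}, where GD on a two-layer BN network is preconditioned by the squared singular values of its centered input. If that input is $\vec A^{(l)}$, the dominant direction is essentially the indicator of one training sample, chosen without reference to the labels.
\end{remark}

To describe the state with an outlier, say sample $1$, let $\vec v=\G\vec e_1$ and let $\bP$ be the orthogonal projection onto $\{\vec x:x_1=0,\ \vec 1^T\vec x=0\}$. After rescaling we can write
\begin{equation}\label{eq:coord}
\K=\bP+\D+z\vec v\vec v^T+\vec p\vec v^T+\vec v\vec p^T,\qquad \D=\bP\D\bP,\quad\tr\D=0,\quad\vec p=\bP\vec p .
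\end{equation}
We define $\delta_i,\delta,\omega$ from this $\D$ as before.

\begin{lem}\label{lem:one}
Let $\tau=n^{-1/2-\epsilon/2}$ and $\beta=(1+tz/n)^{-1}$. Suppose $1\le z=O(n)$, $\|\D\|_{\max}=O(\tau)$ and $\|\vec p\|_{\max}=O(\tau\sqrt z)$. Then $\omega^+\le\frac34\omega+o(\tau)$, and for $i>1$,
\begin{align*}
z^+&=\E_t\big[\beta z+b(\sqrt{\beta z}-1)^2\big]+O(z/n),\\
p_i^+&=a\,\E_t[\beta]\,p_i+\tfrac b2\,\E_t\big[\sqrt{\beta z}-1\big]\,\delta_i+o(\tau\sqrt z),\\
\delta_i^+&=\delta_i-2(1-a)\,\E_t[\beta]\,p_i/n+O(\tau^2).
\end{align*}
\end{lem}
The last two equations form a negative feedback loop, which prevents a second outlier.

\section{Collapse Regime ($N\ll\sqrt n$)}
When the fluctuations exceed $n^{-1/2}$, this feedback can no longer protect the remaining samples.

\begin{theo}\label{th:collapse}
Suppose $n^{\epsilon}\le N\le n^{1/2-\epsilon}$, and fix $\epsilon'>0$. Then w.h.p.\ the shares are uniform for $l\le N/L^{10}$, and there is a layer $l\le N$ at which at most $n/L$ samples hold a total share of at least $1-\epsilon'$.
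\end{theo}

Here we cannot expand around a known configuration of outliers. We instead split $\K$ into a nearly diagonal matrix and a positive semidefinite one, and show that every layer preserves this form. The problem then reduces to inequalities for two scalars per sample.

\section{Concluding Remarks}
We have shown that BN keeps a deep ReLU representation white only when the width is at least about cubic in the batch size. Below this threshold the network creates outliers from its own fluctuations. Our results are asymptotic in $n$ and concern fully connected networks at initialization, with white or Gaussian inputs. In the collapse regime we prove that collapse occurs, but not that it persists. That question, the critical windows, residual connections and the effect of training remain open.

\begin{thebibliography}{99}\small
\bibitem{burk} D. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158, 1988.
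\bibitem{cck} V. Chernozhukov, D. Chetverikov, and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{cho} Y. Cho and L. Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.
\bibitem{rank} H. Daneshmand, J. Kohler, F. Bach, T. Hofmann, and A. Lucchi. Batch normalization provably avoids rank collapse for randomly initialised deep networks. \emph{NeurIPS}, 2020.
\bibitem{orth} H. Daneshmand, A. Joudaki, and F. Bach. Batch normalization orthogonalizes representations in deep random networks. \emph{NeurIPS}, 2021.
\bibitem{ergen} T. Ergen, A. Sahiner, B. Ozturkler, J. Pauly, M. Mardani, and M. Pilanci. Demystifying batch normalization in ReLU networks: Equivalent convex optimization models and implicit regularization. \emph{ICLR}, 2022. arXiv:2103.01499.
\bibitem{hirsch} J. Hirsch, B. Huberman, and D. Scalapino. Theory of intermittency. \emph{Phys. Rev. A} 25, 1982.
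\bibitem{ioffe} S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. \emph{ICML}, 2015.
\bibitem{joudaki} A. Joudaki, H. Daneshmand, and F. Bach. On bridging the gap between mean field and finite width in deep random neural networks with batch normalization. arXiv:2205.13076.
\bibitem{labatie} A. Labatie. Characterizing well-behaved vs.\ pathological deep neural networks. \emph{ICML}, 2019.
\bibitem{nachum} I. Nachum, M. Bondaschi, M. Gastpar, and A. Khina. Batch normalization decomposed. arXiv:2412.02843.
\bibitem{yang} G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, and S. Schoenholz. A mean field theory of batch normalization. \emph{ICLR}, 2019. arXiv:1902.08129.
\end{thebibliography}

\appendix
\part*{Appendix}

\section{General Estimates}
Constants $c,C>0$ may change from line to line. In setting (I) we put $m=\infty$, so that $m^{-1/2}\le N^{-3/2}$ in both settings. A bar denotes an average over samples, and $\|\cdot\|_k$ is the $k$th moment norm of a random variable. We use the scales
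\[
T=2\Big\lfloor \frac{N}{2L^{1/4}}\Big\rfloor,\qquad
\theta_0=\frac{L^{1/8}}N,\quad\theta_1=\frac{L^{3/4}}N,\quad\theta_2=\frac{L^{9}}N,\quad\theta_3=\frac{L^{10}}N .
\]
Note that $\theta_0T=o(1)$. We set $x_i^0=0$ in (F) and $x_i^0=(\vec X\vec X^T)_{ii}-1$ in (I).

\subsection{Proof of Lemma \ref{lem:mix}}
We have $\sigma^{-2}=\frac12\int_0^\infty e^{-t\sigma^2/2}dt$. Multiplying the law $\mathcal N(\vec 0,\K)$ by $e^{-t\sigma^2/2}$ gives $\Phi(t)\mathcal N(\vec 0,\K_t)$. Under $\mathcal N(\vec 0,\K_t)$, the mean of $\vec F$ is $\cR(\K_t)$.\qed

\subsection{Finite-Width Fluctuations}
Call a centered $\K\succeq0$ \emph{regular} if $\tr\K=O(n)$ and its eigenvalues satisfy $\sum_j\min(\lambda_j,n^{1-\epsilon/2})\ge n/2$. By the min-max principle, the second condition holds if some compression of $\K$ dominates a symmetric matrix of trace at least $n/2$ and norm at most $n^{1-\epsilon/2}$. The matrices in Lemmas \ref{lem:white} and \ref{lem:one} are therefore regular. For regular $\K$, concavity of the logarithm gives
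\begin{equation}\label{eq:Phi}
\Phi(t)\le(1+tn^{-\epsilon/2})^{-n^{\epsilon/2}/4},
\end{equation}
and Jensen's inequality gives $\chi\ge n/\tr\K$. Thus $\chi\asymp1$, and each fixed moment of $t$ is bounded. The event $t>L^2$ contributes less than any power of $1/n$ to the expectations below, so we always restrict to $t\le L^2$. The right side of \eqref{eq:Phi} is the Laplace transform of a scaled chi-square variable. Comparing negative moments yields $\|\sigma^{-2}\|_k\le4$ for integers $k\le n^{\epsilon/2}/8$.

At finite width, we scale the next Gram matrix as
\begin{equation}\label{eq:step}
\K'=\frac{\sum_j\sigma_j^{-2}\vec F(\vec h_j)}{\sum_j\sigma_j^{-2}}=\cT(\K)+\frac{\chi}{\hat\chi}\,\bm\Xi,\qquad
\bm\Xi=\frac1{m\chi}\sum_{j=1}^m\sigma_j^{-2}\big(\vec F(\vec h_j)-\cT(\K)\big),
\end{equation}
where $\hat\chi=\frac1m\sum_j\sigma_j^{-2}$. The matrix $\bm\Xi$ has conditional mean zero. For martingale differences $X_j$ and $k\ge2$, we have $\|\sum_j X_j\|_k\le k(\sum_j\|X_j\|_k^2)^{1/2}$ \cite{burk}. Conditionally on a regular $\K$, this gives
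\begin{equation}\label{eq:mom}
\|\Xi_{ij}\|_k\le Ck^2(1+r_i)(1+r_j)\,m^{-1/2}\qquad(2\le k\le n^{\epsilon/4}).
\end{equation}
A \emph{noise sequence} is a martingale difference sequence whose conditional $k$th moment norms are at most $Ck^2m^{-1/2}$ in this range of $k$. We use only polynomially many of them, each stopped if the induction hypotheses under which it is defined fail.

Put $\Lambda=k^4$. By Markov's inequality, each of the following bounds fails with probability at most $e^{-k}$:
\begin{gather}
|\Xi_{ij}|\le\frac{\Lambda(1+r_i)(1+r_j)}{\sqrt m},\qquad
\Big|\frac{\hat\chi}\chi-1\Big|\le\frac\Lambda{\sqrt m},\qquad
\big|nV_i-\chi\,\E_t(\K_t)_{ii}\big|\le\frac{\Lambda r_i^2}{\sqrt m},\label{eq:noise}\\
|\text{sum of a noise sequence over $J$ consecutive layers}|\le\Lambda\sqrt{J/m}.\label{eq:window}
\end{gather}
By a union bound, w.h.p.\ they all hold, as long as the Gram matrices are regular, with $\Lambda=L^8$ in the first $n$ layers and with $\Lambda=n^{2\epsilon/25}$ up to $l_{\max}$. We work on this event.

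\subsection{Three Scalar Tools}
The first tool is elementary. Suppose $0<y\le1$ and
\begin{equation}\label{eq:blow}
x(l)\ge y+c\sum_{l_0\le j<l}x(j)^2\qquad(l\ge l_0)
\end{equation}
until $x$ reaches a given level in $[y,1]$. Then it reaches that level within $C/y$ steps, because the right side doubles from $y'$ to $2y'$ within $C/y'$ steps.

\begin{lem}\label{lem:confine}
Let $\gamma,\tau\to0$ with $\Lambda^2=o(m\gamma\tau^2)$, and let $c>0$ be fixed. Suppose $x(0)=o(\tau)$ and, while $|x|\le\tau$,
$x(l+1)=(1-c\gamma)x(l)+o(\gamma\tau)+\xi(l)$,
where $\xi$ satisfies \eqref{eq:window}. Then $|x|$ never reaches $\tau$.
\end{lem}
\begin{proof}
Each step has size $o(\tau)$. Over $J$ consecutive steps with $|x|\ge\tau/2$, the increase of $|x|$ is at most $\Lambda\sqrt{J/m}-c\gamma\tau J/3\le C\Lambda^2/(m\gamma\tau)=o(\tau)$.
\end{proof}

\begin{lem}\label{lem:spread}
Let $n^\epsilon\le N\le n$ and $Y_i(l)=x_i^0+\sum_{j<l}\xi_i(j)$, where $\xi_1,\dots,\xi_n$ are noise sequences for a common filtration.
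\begin{itemize}
\item[(a)] The probability that $\max_{l\le T}|Y_i(l)|>\theta_0$ is smaller than any fixed power of $1/L$.
\item[(b)] In (F), assume also that the conditional variances are at least $c/m$ and that the conditional covariances for distinct indices are at most $n^{-c}/m$ in absolute value. Then for each fixed $C_0$, w.h.p.\ at least $\sqrt n$ indices satisfy $Y_i(l)\ge C_0/T$ for all $T/2\le l\le T$.
\end{itemize}
\end{lem}
\begin{proof}
By Doob's inequality, each fixed moment norm of $\max_l|Y_i(l)|$ is $O(1/N)$. This gives (a). In setting (I), the $x_i^0$ are independent, and the chi-square density shows that each exceeds $C_0/T$ with probability at least $\exp(-O(\sqrt L))$. This gives (b) in that setting.

In (F), truncate the increments at $L^8m^{-1/2}$ and recenter them. By the moment bound with $k=L^2$, this has a negligible effect on the sums and covariances. Let $\gamma=C_1m/T^2$ with $C_1$ large, and let $U_i=\prod_{l<T/2}(1+\gamma\xi_i(l))$. Then $\gamma\xi_i=o(1)$ and $\gamma^2T/m=O(L^{3/4})$. Hence
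\[
\E U_i=1,\qquad\E U_i^2\le n^{o(1)},\qquad\E U_iU_j\le1+o(1)\quad(i\ne j).
\]
So w.h.p.\ $\overline U\ge3/4$ and $\overline{U^2}\le n^{1/4}$. By Cauchy--Schwarz, at least $n^{3/4}/16$ indices have $U_i\ge1/2$. By Azuma's inequality, w.h.p.\ $\sum_{l<T/2}\xi_i(l)^2\ge cT/m$ for all $i$. Since $\log U_i\le\gamma Y_i(T/2)-\frac13\gamma^2\sum_{l<T/2}\xi_i(l)^2$, these indices have $Y_i(T/2)\ge(C_0+1)/T$. Conditionally on the past, each moves by more than $\theta_0$ during $[T/2,T]$ with probability $o(1)$. By Markov's inequality, w.h.p.\ at least half of them do not.
\end{proof}

\section{Whitening Regime}
\subsection{Proof of Lemma \ref{lem:white}}
If $\K=\K^\circ+\bm\Delta$ with $\K,\K^\circ\succeq0$, and $\R=(\I+t\K^\circ/n)^{-1}$, the resolvent identity gives
\begin{equation}\label{eq:res}
\K_t=\K_t^\circ+\R\bm\Delta\R-\vec E,\qquad 0\preceq\vec E\preceq\tfrac tn\R\bm\Delta^2\R .
\end{equation}
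Take $\K^\circ=\G$ and $\alpha=(1+t/n)^{-1}$. Then $\K_t=\alpha(\G+\alpha\D)+O(t(\delta^2/n+\omega^2))$. The map $\cR$ is homogeneous of degree one, and it is Lipschitz in $\|\cdot\|_{\max}$ near $\G$. It therefore suffices to expand $\cR(\G+\D)$.

For this matrix, $(\G\vec r)_i=\delta_i/2+O(\delta^2+\delta/n)$ and $B_{ii}=(1-a)(1-1/n+\delta_i)$. For $i\ne j$, since $\nu'(\rho)=O(\rho)$, we have $B_{ij}=\nu_0+O(\omega^2+\omega/n+\delta/n^2)$, where $\nu_0=O(n^{-2})$ is the value at $\D=\vec 0$. With $\bm\delta=(\delta_i)_i$, \eqref{eq:R} becomes
\[
\cR(\G+\D)=\Big(1-\frac{1-a}n-\nu_0\Big)\G+a\D+(1-a)\G\diag(\bm\delta)\G+\frac b4\bm\delta\bm\delta^T+O\Big(\delta^3+\omega^2+\frac\omega n\Big)+o\Big(\frac\delta n\Big).
\]
The matrix $\G\diag(\bm\delta)\G$ has diagonal entries $(1-2/n)\delta_i$ and off-diagonal entries $-(\delta_i+\delta_j)/n$.

Now average over $t$ and restore the trace. Since $\Phi(t)\to e^{-t/2}$, dominated convergence gives $\E_t\,t=2+o(1)$. The coefficient of $\delta_i$ is thus
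\[
\frac{\E_t\alpha^2}{\E_t\alpha}\cdot\frac{1-2(1-a)/n}{1-(1-a)/n-\nu_0}=1-\frac{3-a+o(1)}n .
\]
Restoring the trace subtracts the average of the quadratic term. The coefficient of $D_{ij}$, $i\ne j$, is $a+o(1)<3/4$.\qed

\medskip
The factor used to restore the trace is $1+O(\delta+\omega+1/n)$. By \eqref{eq:step} and \eqref{eq:noise}, finite width therefore changes $\omega^+$ by $O(\Lambda m^{-1/2})$ and adds to $\delta_i^+$ the term
\begin{equation}\label{eq:fin}
\xi_i+O\big(\Lambda m^{-1/2}(\delta+\omega+1/n+\Lambda m^{-1/2})\big).
\end{equation}
Here $\xi_i$ is $\Xi_{ii}$ minus its average over $i$, which is a noise sequence.

\subsection{Proof of Theorem \ref{th:white}}
Let $\tau=n^{-1-\epsilon/2}$. Initially $\delta,\omega\le L/N=o(\tau)$ w.h.p. While $\delta\le\tau$, Lemma \ref{lem:white} and \eqref{eq:fin} keep $\omega=o(\tau)$, and one layer sends $\delta_i$ to $(1-\frac{3-a}n)\delta_i+o(\tau/n)+\xi_i$. Since $m\tau^2/n\ge n^{2\epsilon}$, Lemma \ref{lem:confine} applies with $\gamma=1/n$. Thus $\delta<\tau$ at all layers, and $\|\D\|_2\le n\tau=o(1)$. The shares are uniform by \eqref{eq:noise}.\qed

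\subsection{The First Layers in the Other Regimes}
Suppose $n^\epsilon\le N\le n$. In (I), w.h.p.\ the entries of $\vec X\vec X^T-\I$ are $O(L/N)$. Its row averages and its diagonal average are $O(L/(N\sqrt n))$. So in both settings we start with $\delta_i=x_i^0+O(n^{-\epsilon}/N)$ and $\omega=O(L/N)$. By Lemma \ref{lem:white} and \eqref{eq:fin}, after $CL$ layers with uniform shares we have
\begin{equation}\label{eq:burn}
\delta_i=x_i^0+O(n^{-\epsilon/3}/N),\qquad\omega=O(L^8N^{-3/2}).
\end{equation}
In the remaining proofs we count layers from this point.

\section{Single-Outlier Regime}
\subsection{Proof of Lemma \ref{lem:one}}
We suppress polynomial factors in $t$, whose expectations are bounded. Note that $\tau^2\le1/n=o(\tau)$. With $\vec u=\vec v/\|\vec v\|_2^2$, the coordinates are $z=\vec u^T\K\vec u$ and $\vec p=\bP\K\vec u$.

Apply \eqref{eq:res} with $\K^\circ=\bP+z\vec v\vec v^T$. The resolvent acts as $\alpha$ on the range of $\bP$ and as $\beta(1+O(1/n))$ on $\vec v$. Also, $\|\bm\Delta\bP\vec e_i\|_2^2=O(n\tau^2)$ and $\|\bm\Delta\vec u\|_2^2=O(n\tau^2z)$. After rescaling by $1+O(1/n)$, the coordinates of $\K_t$ are therefore
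\begin{equation}\label{eq:sub}
\D+O(\tau^2),\qquad\beta z+O(z/n),\qquad\beta\vec p+O(\tau^2\sqrt z).
\end{equation}

Next we apply $\cR$ to a matrix of the form \eqref{eq:coord} with $z\ge1/2$. For $i,j>1$,
\[
K_{11}=(1-\tfrac1n)^2z,\qquad K_{1i}=(1-\tfrac1n)\Big(p_i-\frac zn\Big),\qquad K_{ij}=P_{ij}+D_{ij}+\frac z{n^2}-\frac{p_i+p_j}n .
\]
It follows that $B_{1i}=O(\sqrt z/n)$ and $B_{ij}=O(\tau^2)$ for $i\ne j$. Furthermore, $(\bP\vec r)_i=\delta_i/2+o(\tau)$. Since $\sum_i\delta_i=\sum_i p_i=0$, we also have $\vec u^T\vec r=\sqrt z-1+O(\sqrt z/n)$. Using $B_{ii}=(1-a)K_{ii}$ in \eqref{eq:R}, we obtain
\begin{align*}
\vec u^T\cR(\K)\vec u&=z+b(\sqrt z-1)^2+O(z/n),\\
\bP\cR(\K)\vec u&=a\vec p+\tfrac b2(\sqrt z-1)\bm\delta+o(\tau\sqrt z),\\
\bP\cR(\K)\bP&=s\bP+a\D+(1-a)\diag(\bm\delta-2\vec p/n)+O(\tau^2),
\end{align*}
for a scalar $s=1+O(1/n)$. Substituting \eqref{eq:sub}, averaging over $t$ and rescaling proves the lemma.\qed

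\medskip
At finite width, $\omega^+$, $p_i^+/\sqrt z$ and $z^+/z$ change by $O(\Lambda m^{-1/2})$. The change in $\delta_i^+$ is again \eqref{eq:fin}, with $\bP\bm\Xi\bP$ in place of $\bm\Xi$ and the average taken over $i>1$.

\subsection{Proof of Theorem \ref{th:one}}
\textbf{Step 1: An independent model.} In (F), realize the columns at layer $l$ as $\vec h_j=(\K^{(l)})^{1/2}\vec g_j^{(l)}$ with i.i.d.\ standard Gaussians $g_{ij}^{(l)}$. Define
\[
\Psi(g)=4a\big(g_+-(2\pi)^{-1/2}\big)^2-1,\qquad\tilde\xi_i(l)=\frac1m\sum_j\Psi(g_{ij}^{(l)}).
\]
Then $\E\Psi=0$. In (I), let $\tilde\xi_i=0$. Consider the i.i.d.\ processes
\[
x_i(0)=x_i^0,\qquad x_i(l+1)=x_i(l)+\tfrac b4x_i(l)^2-\mu_l+\tilde\xi_i(l),\qquad\mu_l=\tfrac b4\,\E\min(x_i(l)^2,\theta_3^2),
\]
each frozen once $|x_i|\ge\theta_3$.

We claim that $\mu_l\le\theta_0^2$ for $l\le T$. If this holds before time $l$, then $|x_i(l)|\le2\theta_0$ outside the event in Lemma \ref{lem:spread}(a), because $T\theta_0^2=o(\theta_0)$. Thus $\mu_l\le(b+o(1))\theta_0^2$, which proves the claim.

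Call $i$ \emph{good} if $|x_i^0|\le L^{2/3}/N$ and every sum of $\tilde\xi_i$ over $J$ consecutive layers in $[0,T]$ is at most $L\sqrt{J/m}$ in absolute value. By Bernstein's inequality, w.h.p.\ all indices are good. At a level $y\ge\theta_1/2$, noise and $\mu_l$ move a good process by $o(y)$ in $O(1/y)$ steps. Over such periods it follows $\dot x=bx^2/4$ with relative error $o(1)$. Consequently, up to time $T$:
\begin{itemize}
\item[(i)] a good process stays above $-\theta_1$, and it does not reach $\theta_1$ before time $1/\theta_1$;
\item[(ii)] from any $y\ge\theta_1$, it reaches $\theta_3$ within $(4+o(1))/(by)$ steps, and $\frac b4\sum_l x_i(l)=\log2+o(1)$ over each doubling.
\end{itemize}
By Lemma \ref{lem:spread}(b) with $C_0$ large and by \eqref{eq:blow}, w.h.p.\ some process reaches $\theta_3$ by time $T$.

\textbf{Step 2: There is a single winner.} Let $\mathcal F_i$ be the event that $x_i$ reaches $\theta_3$ by time $T$, strictly before any other process reaches $\theta_2$. These events are disjoint. We show that one of them occurs w.h.p. The argument is a change of measure in the spirit of anti-concentration for Gaussian maxima \cite{cck}.

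Multiply all Gaussian variables belonging to index $i$ by $1+\zeta$. In (F) these are the $mT$ variables $g_{ij}^{(l)}$, and we take $\zeta=(NL)^{-2}$. In (I) they are the $d$ entries of input $i$, and we take $\zeta=N^{-1}L^{-2}$. If $n'$ is the number of these variables, then $\zeta\sqrt{n'}\le L^{-2}$.

We add two conditions to the definition of a good index, both of which hold for all indices w.h.p. First, the sum of squares of the standardized variables is within $L\sqrt{n'}$ of $n'$. On this event, the scaling multiplies Gaussian measure by $1+O(1/L)$. Second, in (F), the scaling increases each $\tilde\xi_i(l)$ by an amount in $[\zeta,3\zeta]$. This holds w.h.p.\ because $\E[g\Psi'(g)]=2$.

Let $\mathcal E_i$ be the event that $i$ is good and is the first to reach $\theta_2$, by time $T$, with ties broken by index. In (I) we also require $x_i^0\ge1/T$. In that setting the dynamics preserve order, so the winner is the longest input and meets this requirement w.h.p. Thus $\sum_i\Pr(\mathcal E_i)=1-o(1)$.

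On $\mathcal E_i$, let $\hat x_i$ be the process driven by the scaled variables. It also obeys (ii). Until one of the two freezes, $\Delta=\hat x_i-x_i\ge0$ satisfies
\[
\Delta(l+1)\ge\big(1+\tfrac b2x_i(l)\big)\Delta(l),
\]
with an additional $+\zeta$ on the right in (F). In (F), property (i) then gives $\Delta\ge c\zeta/\theta_1=cL^{-7/2}\theta_1$ when $x_i$ reaches $\theta_1$. In (I) the same lower bound holds, because $x_i$ stays positive and $\Delta(0)\ge\zeta$.

By (ii), each further doubling of $x_i$ multiplies $\Delta$ by at least $4-o(1)\ge2^{3/2}$. So $\hat x_i\ge2x_i$ when $x_i$ reaches $L^8\theta_1$, unless $\hat x_i$ has already reached $\theta_3$. By (ii) again, $\hat x_i$ then reaches $\theta_3$ before $x_i$ triples, and hence before $x_i$ reaches $\theta_2$. The scaling therefore maps $\mathcal E_i$ into $\mathcal F_i$, and
\[
\sum_i\Pr(\mathcal F_i)\ge(1-o(1))\sum_i\Pr(\mathcal E_i)=1-o(1).
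\]
Label the winner $1$, and let $l_1\le T$ be the time at which it reaches $\theta_3$.

\textbf{Step 3: The network follows the model.} While $\delta\le2\theta_3$, Lemma \ref{lem:white} and \eqref{eq:fin} preserve the bound on $\omega$ in \eqref{eq:burn}. Since $N\le n^{1-\epsilon}$, one layer adds
\[
\tfrac b4\big(\delta_i^2-\tfrac1n\textstyle\sum_j\delta_j^2\big)+\xi_i+O(n^{-c}N^{-2})
\]
to $\delta_i$. To compare $\xi_i$ with $\tilde\xi_i$ in (F), note that
\[
\E(h_i-g_i)^2\le\|(\K-\I)\vec e_i\|_2^2\le C(1/n+\delta^2+n\omega^2)\le n^{-c}.
\]
The quantities $\sigma^2-1$, $\chi-1$, $\cT(\K)_{ii}-1$ and $\overline{h_+}-(2\pi)^{-1/2}$ are also $O(n^{-c})$ in mean square. For the last one we use the identities, valid for every centered $\K$,
\begin{equation}\label{eq:mean}
\E\,\overline{h_+}=\bar r/\sqrt{2\pi},\qquad 4a\operatorname{Var}\big(\overline{h_+}\big)=n^{-2}\textstyle\sum_{ij}B_{ij}.
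\end{equation}
By H\"older's inequality, $\Xi_{ii}-\tilde\xi_i$ is thus an average of $m$ conditionally independent centered terms, with variance $O(n^{-c})$ and bounded moments of each fixed order. By Rosenthal's inequality, each of its fixed moment norms is $O(n^{-c}m^{-1/2})$, with $c$ independent of the order. The same holds for the average of $\tilde\xi_i$ over $i$, and hence for $\xi_i-\tilde\xi_i$. So w.h.p.\ all partial sums of $\xi_i-\tilde\xi_i$ up to time $T$ are $O(n^{-c}/N)$.

By Hoeffding's inequality, w.h.p.\ $|\frac b4\overline{x^2}-\mu_l|\le L\theta_3^2/\sqrt n$ for all $l<l_1$. By (i) and (ii), $\max_i|x_i(l)|\le\theta_1+\min(\theta_3,C/(l_1-l))$, and the sum of this bound over $l<l_1$ is $O(\sqrt L)$. The discrete Gronwall inequality, applied until the error first exceeds $1/N$, gives
\[
\max_{l\le l_1}\max_i|\delta_i(l)-x_i(l)|\le e^{O(\sqrt L)}n^{-c}/N=o(1/N).
\]
In particular, the shares are uniform up to time $l_1\ge1/\theta_1$.

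\textbf{Step 4: The winner separates.} At time $l_1$ we have $\delta_1=(1+o(1))\theta_3$ and $\delta':=\max_{i>1}|\delta_i|\le2\theta_2$. Suppose $\delta'=o(\delta_1)$ and $\delta_1\le n^{-1/3}$. Then Lemma \ref{lem:white} gives $\omega=O(\delta_1^2+L^8N^{-3/2})$, and $\delta_1$ has drift $(b/4+o(1))\delta_1^2$. Each doubling takes $O(1/\delta_1)$ layers. The whole period lasts $O(1/\theta_3)$ layers, so by \eqref{eq:window} all noise sums are $o(\theta_2)$.

The drift of any other $\delta_i$, including the error in \eqref{eq:fin}, is
\[
O\big(\delta'^2+\delta_1^3+\delta_1/n+L^8N^{-3/2}\delta_1\big).
\]
Summing over doublings shows inductively that $\delta'\le3\theta_2+C\delta_1^2=o(\delta_1)$. Hence $\delta_1$ reaches $n^{-1/3}$, and at that time $\delta',\omega=o(\tau)$, where $\tau=n^{-1/2-\epsilon/2}$. In the coordinates \eqref{eq:coord}, we now have $z=1+(1+o(1))n^{-1/3}$, and all entries of $\D$ and $\vec p$ are $o(\tau)$.

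\textbf{Step 5: The outlier saturates.} We apply Lemma \ref{lem:one} and verify its hypotheses inductively. Since $\beta\ge1-tz/n$, for $z\le cn$ one layer increases $z$ by at least
\[
b(\sqrt z-1)^2-Cz^2/n-C\Lambda zm^{-1/2}\ge\tfrac b2(\sqrt z-1)^2 .
\]
So $\lambda=z/n$ reaches a small constant within $O(n^{1/3})$ layers. From then on, $\Phi(t)=e^{-t/2}(1+t\lambda)^{-1/2}+o(1)$, which corresponds to $\sigma^2=1+\lambda g^2$. Therefore
\[
\chi=1-V(\lambda)+o(1),\qquad\chi\lambda\,\E_t\beta=V(\lambda)+o(1),
\]
and one layer sends $\lambda$ to $(1+b)\lambda\E_t\beta+o(1)=f(\lambda)+o(1)$.

The function $f$ in \eqref{eq:f} is increasing. The ratio $f(\lambda)/\lambda$ is $1+b$ times the mean of $g^2$ under the weight $(1+\lambda g^2)^{-1}$, so it decreases strictly from $1+b$ to $0$. Thus $\lambda_*$ exists and is unique, and the iterates of $f$ approach it monotonically. After $L$ more layers we have $\lambda=\lambda_*+o(1)$, and this persists as long as the lemma applies.

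During these $O(n^{1/3})$ layers, each $\delta_i$ moves by $O(n^{1/3}\tau/\sqrt n)+\Lambda\sqrt{Cn^{1/3}/m}=o(\tau)$. In one layer, $z$ is multiplied by at least $1-o(1)$. So $\omega$ and $\|\vec p\|_{\max}/\sqrt z$ contract by $3/4$ up to an additive $o(\tau)$, and both remain $o(\tau)$. The total number of layers used so far is $o(N)$.

\textbf{Step 6: No second outlier appears.} Put $y_i=p_i/\sqrt n$. While $\delta\le\tau$, one layer acts by
\[
y_i\mapsto c_1y_i+c_2\delta_i+o(\tau),\qquad
\delta_i\mapsto\delta_i-c_3y_i/\sqrt n+o(\tau/\sqrt n)+\xi_i,
\]
where $c_1\in(0,a]$ and $c_2,c_3>0$ depend only on $\lambda_*$. Hence $y_i=O(\tau)$ and $\omega=o(\tau)$, so Lemma \ref{lem:one} remains applicable. Each step changes $\delta_i$ by $o(\tau)$, so the first recursion gives $y_i=c_2\delta_i/(1-c_1)+o(\tau)$.

The second recursion now has the form in Lemma \ref{lem:confine} with $\gamma=n^{-1/2}$, and $m\gamma\tau^2\ge n^{2\epsilon}$. Thus $\delta<\tau$ up to $l_{\max}$. By \eqref{eq:noise}, $nV_i=\chi+o(1)=1-V_*+o(1)$ for $i>1$, and the shares sum to one. Finally, \eqref{eq:coord} gives $\tr\K=(1+\lambda_*+o(1))n$ and $\|\K\|_2=(\lambda_*+o(1))n$.\qed

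\section{Collapse Regime}
Starting from \eqref{eq:burn}, we iterate \eqref{eq:step} without further rescaling. Fix a large constant $\Gamma$, on which $c$ and $C$ may now depend. We will show that $\tr\K$ exceeds $\Gamma n$ while almost all diagonal entries are still close to one. Put $\Lambda=L^8$ and $\eta=n^{-\epsilon/4}/N$. The assumption on $N$ gives
\begin{equation}\label{eq:eta}
\Lambda^2(m^{-1/2}+n^{-1/2})\le\eta=o(1/N).
\end{equation}

\subsection{A Decomposition Preserved by Each Layer}
Let $\K=\bS+\Q$, where both terms are symmetric and centered and $\Q\succeq0$. Define
\[
s_i^2=S_{ii},\qquad q_i^2=Q_{ii},\qquad\phi_i=q_i^2/r_i^2,\qquad w=\eta+\frac1n\sum_i\big(|s_i-1|+r_i\phi_i\big).
\]
We call the decomposition \emph{admissible} if
\[
s_i\ge0.9,\qquad r_i\le L^2s_i,\qquad w\le L^{-6},\qquad|S_{ij}|\le\eta s_is_j\quad(i\ne j).
\]
If also $\tr\K\le2\Gamma n$, then $\K$ is regular. To see this, restrict $\bS$ to the indices with $s_i^2\le8\Gamma$, of which there are at least $3n/4$.

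\begin{lem}\label{lem:split}
Suppose the decomposition is admissible, $\tr\K\le\Gamma n$, and \eqref{eq:noise} holds. Then $\tr\K'\le2\Gamma n$, and $\K'$ has a decomposition with $|S'_{ij}|\le\eta s_i's_j'$ for $i\ne j$ such that:
\begin{itemize}
\item[(a)] $c\phi_i-Cs_i^2/n-C\eta w\le(s_i'^2-s_i^2-\Xi_{ii})/s_i^2\le C\phi_i+C\eta w$, and $s_i'\ge cs_i$;
\item[(b)] $q_i'\ge c(s_i'-1)-Cw$;
\item[(c)] if $|s_i-1|+q_i\le c$, then $q_i'\le0.9\,q_i+C(|s_i-1|+w)$;
\item[(d)] $r_i'/s_i'\le r_i/s_i+C$.
\end{itemize}
\end{lem}
\begin{proof}
\emph{Rescaling.} Fix $t\le L^2$. Let $\vec O$ be the off-diagonal part of $\bS$, so that $\|\vec O\vec e_i\|_2^2\le\eta^2s_i^2\Gamma n$ and $\|\vec O\|_2\le\eta\Gamma n$. Then $\R=(\I+t\bS/n)^{-1}$ satisfies $0\prec\R\preceq2\I$. Put $\beta_i=(1+ts_i^2/n)^{-1}\ge(1+t\Gamma)^{-1}$ and $\R_0=\diag(\beta_i)$. The resolvent and Woodbury identities give $\K_t=\bS_t+\Q_t$, where
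\begin{align*}
\bS_t&=\bS\R=\diag(\beta_is_i^2)+\R_0\vec O\R_0-\tfrac tn\R_0\vec O\R\vec O\R_0,\\
\Q_t&=\R\Q^{1/2}\big(\I+\tfrac tn\Q^{1/2}\R\Q^{1/2}\big)^{-1}\Q^{1/2}\R\succeq0 .
\end{align*}
Both matrices are centered. We mark the quantities of this decomposition with a tilde. Using $\R\vec e_i=\beta_i(\vec e_i-\frac tn\R\vec O\vec e_i)$ and $\|\Q\|_2\le\Gamma n$, we get
\begin{gather*}
\tilde s_i^2=\beta_is_i^2(1+O(t\eta^2)),\qquad|(\bS_t)_{ij}|\le(\eta+Ct\eta^2)\tilde s_i\tilde s_j\quad(i\neq j),\\
\frac{\beta_i(q_i-Ct\eta s_i)}{\sqrt{1+2t\Gamma}}\le\tilde q_i\le\beta_i(q_i+Ct\eta s_i).
\end{gather*}
In particular, $\tilde s_i\ge0.8$, $\tilde r_i/\tilde s_i\le r_i/s_i+1$ and $\tilde\phi_i\le C(\phi_i+t^2\eta^2)$. For $t\le C$, an event of probability at least $1/2$, we also have $\tilde\phi_i\ge c\phi_i-C\eta^2$. Moreover, $\min(s_i,1)(1-Ct\eta^2)\le\tilde r_i\le r_i\le s_i+r_i\phi_i$. Averaging over $i$ gives
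\begin{equation}\label{eq:avg}
\big|\overline{\tilde r}-1\big|\le w,\qquad\overline{\tilde r\tilde\phi}\le Cw,\qquad\overline{\tilde q}\le C\sqrt w .
\end{equation}

\emph{ReLU and centering.} Let $\hat\rho_{ij}=(\Q_t)_{ij}/(\tilde r_i\tilde r_j)$, so that $|\hat\rho_{ij}|\le(\tilde\phi_i\tilde\phi_j)^{1/2}$. Let $\hat B_{ij}=\tilde r_i\tilde r_j\nu(\hat\rho_{ij})$. The matrix $\hat{\vec B}$ has nonnegative entries and is positive semidefinite by the Schur product theorem. Let $H_{ij}\ge0$ be the divided difference of $\kappa$ between $\hat\rho_{ij}$ and $\tilde\rho_{ij}$. With $\circ$ denoting the entrywise product,
\[
\cR(\K_t)=\G(\bS_t\circ\vec H)\G+\Q_t^+,\qquad
\Q_t^+=a\Q_t+b(\G\tilde{\vec r})(\G\tilde{\vec r})^T+\G\hat{\vec B}\G\succeq0 .
\]
Define $\Q'=\E_t[\Q_t^+;\,t\le L^2]$ and $\bS'=\K'-\Q'$. All finite-width noise is thereby assigned to $\bS'$.

On the diagonal, $H_{ii}=\psi(\tilde\phi_i)$, where $\psi(x)=(\kappa(1)-\kappa(x))/(1-x)$. This function has nonnegative Taylor coefficients, with $\psi(0)=1$, $\psi'(0)=1-a$ and $\psi(1)=1+b$. Together with $\kappa''(x)=b/\sqrt{1-x^2}$, this yields, for $x\in[0,1]$,
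\begin{equation}\label{eq:psi}
\begin{gathered}
1+(1-a)x\le\psi(x)\le1+bx,\\
\psi(x)\ge\kappa'(x)+c\sqrt{1-x},\qquad\psi(x)\ge1+b-C\sqrt{1-x}.
\end{gathered}
\end{equation}
For $i\ne j$ we have $|\tilde\rho_{ij}-\hat\rho_{ij}|\le2\eta$. The function $\kappa'=a+b\arcsin$ is increasing, is $\frac12$-H\"older, and has nonnegative Taylor coefficients. Since $(1-\tilde\phi_i)^{1/2}=\tilde s_i/\tilde r_i\ge L^{-2}/2$, we obtain
\begin{equation}\label{eq:H}
H_{ij}\le\big(\kappa'(\tilde\phi_i)\kappa'(\tilde\phi_j)\big)^{1/2}+C\sqrt\eta\le(1-cL^{-2})\sqrt{H_{ii}H_{jj}} .
\end{equation}

Also, $|H_{ij}-a|\le C((\tilde\phi_i\tilde\phi_j)^{1/2}+\eta)$ for $i\ne j$. As $\bS_t$ is centered, we may replace $H_{ij}$ by $H_{ij}-a$ when computing row averages of $\bS_t\circ\vec H$. By \eqref{eq:avg}, the average of row $i$ is
\[
O\big(\tilde s_i^2/n+\eta\tilde s_i((\tilde\phi_iw)^{1/2}+\eta)\big),
\]
and the average of all entries is $O(\eta w)$. By \eqref{eq:eta}, centering therefore changes entry $(i,j)$ by $O(L^{-3}\eta s_is_j)$. The noise $\Xi_{ij}$ obeys the same bound. On the diagonal we obtain, more precisely,
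\begin{equation}\label{eq:s}
s_i'^2=\E_t\big[\tilde s_i^2\psi(\tilde\phi_i)\big]+\Xi_{ii}+O\big(\eta(\phi_i+w)s_i^2\big).
\end{equation}
With \eqref{eq:psi} and the bounds on $\tilde s_i$ and $\tilde\phi_i$, this proves (a). By \eqref{eq:H}, \eqref{eq:s} and Cauchy--Schwarz in $t$,
\[
|S'_{ij}|\le(1-cL^{-2}+CL^{-3})\,\eta s_i's_j'\le\eta s_i's_j' .
\]

\emph{The remaining claims.} From the formula for $\Q_t^+$ and \eqref{eq:avg},
\[
0\le(\Q_t^+)_{ii}-a\tilde q_i^2-b\big(\tilde r_i-\overline{\tilde r}\big)^2\le\tilde r_i^2\tilde\phi_i^2+Cw^2 .
\]
For $t\le C$ and $s_i\ge1$, we have $\tilde r_i-1\ge c(s_i-1)-C\eta$. So the lower bound gives $q_i'\ge c(q_i+(s_i-1)_+)-Cw$. By (a), $s_i'\le s_i+Cq_i+C\eta s_i$, and (b) follows. Under the hypothesis of (c), the upper bound gives $q_i'\le\sqrt a\,q_i+Cq_i^2+C(|s_i-1|+w)$. Since $\sqrt a<0.86$, this proves (c).

Finally, the matrix $\vec B$ of $\K_t$ has nonnegative entries with average $O(w^2)$. By \eqref{eq:R}, \eqref{eq:avg} and \eqref{eq:psi},
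\[
\cR(\K_t)_{ii}\le\tilde r_i^2+b\big(\tilde r_i-\overline{\tilde r}\big)^2+o(1)\le(1+b)\tilde r_i^2\le(r_i/s_i+C)^2\,\tilde s_i^2\psi(\tilde\phi_i).
\]
Averaging over $t$ and using \eqref{eq:s} proves (d). The trace bound follows because $1+b<2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:collapse}}
By \eqref{eq:burn}, the decomposition $\bS=\K$, $\Q=\vec 0$ is admissible at time $0$. We apply Lemma \ref{lem:split} until time $T$ or until the trace exceeds $\Gamma n$. Step 2 verifies admissibility along the way. Put
\[
x_i=s_i^2-1,\qquad X_i(l)=\max_{j\le l}|x_i(j)|,\qquad w_l=\max_{j\le l}w(j),\qquad\xi_i=\Xi_{ii}\,1\{r_i\le4\}.
\]
Each $\xi_i$ is a noise sequence, and $x_i(0)=x_i^0+O(\eta)$.

\textbf{Step 1: Scalar dynamics.} Lemma \ref{lem:split} has three consequences.

First, suppose $s_i^2\le cn$ and either $x_i\ge1$ or $r_i\ge2s_i$. Then $\phi_i\ge c$, using (b) in the former case. By (a), $s_i^2$ grows by a factor $1+c$. Since always $s_i'\ge cs_i$,
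\begin{equation}\label{eq:sat}
\text{once $x_i\ge1$, it stays so, and $s_i^2\ge cn$ from $CL$ layers later onwards.}
\end{equation}
Also, a run of layers with $r_i\ge2s_i$ and $s_i^2\le cn$ has length at most $CL$. Outside such runs $r_i/s_i\le C$. By (d), $r_i/s_i\le CL\le L^2$ at all times.

Second, by (a), (b) and the previous paragraph, at times $l\ge1$ with $x_i\le1$,
\begin{equation}\label{eq:low}
x_i'-x_i\ge\xi_i-C\eta w_l+c\,x_i^2\,1\{x_i\ge Cw_l\}.
\end{equation}
At time $0$ this holds without the last term.

Third, there is $c_*>0$ such that, as long as $X_i(l)\le c_*$, induction with (c) and then (a) give
\begin{equation}\label{eq:up}
q_i,\,q_i'\le C(X_i(l)+w_l),\qquad|x_i'-x_i-\xi_i|\le C(X_i(l)+w_l)^2 .
\end{equation}

\textbf{Step 2: Most samples stay close to one.} Call $i$ \emph{typical} if $\max_{l\le T}|Y_i(l)|\le\theta_0$, with $Y_i$ as in Lemma \ref{lem:spread}. By part (a) of that lemma, w.h.p.\ at most $nL^{-40}$ indices are atypical. Let $M_l$ be the $\lceil L\rceil$th largest of the numbers $X_i(l)$, clipped to $[\theta_3,1]$. For a large constant $C_2$, let $\Omega_l=C_2(\theta_0+L^{-20}M_l)$. We prove by induction that
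\begin{equation}\label{eq:boot}
w_l\le\Omega_l,\qquad x_i(l)\ge-\theta_3/2\ \text{ for all }i,\qquad X_i(l)\le\Omega_l\ \text{ for typical }i .
\end{equation}
These bounds supply the remaining conditions of admissibility, and they hold at time $0$. Assume that they and the trace bound $\tr\K\le\Gamma n$ hold up to time $l<T$.

Suppose $M_j=y\in(\theta_3,1)$ for some $j\le l$. Then $\lceil L\rceil$ samples have reached $x_i\ge y$. As long as $M\le2y$, we have $w=o(y)$, and all noise sums are at most $L^8/N=o(y)$. By \eqref{eq:low}, these samples stay above $y/2$ and reach $\min(2y,1)$ within $C/y$ layers. So $M$ doubles or reaches $1$ in that time. The value $M=1$ lasts at most $CL$ layers, since by \eqref{eq:sat} the trace would afterwards be at least $cnL$. Consequently,
\[
\sum_{j\le l}M_j\le\theta_3T+CL\le L^{10},\qquad\text{and hence}\qquad\sum_{j\le l}\Omega_j=o(1).
\]
Summing \eqref{eq:low} now gives $x_i(l+1)\ge-\theta_3/2$. For typical $i$, summing \eqref{eq:up} gives
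\[
X_i(l+1)\le2\theta_0+C\sum_{j\le l}\Omega_j^2=2\theta_0+o(\Omega_l),\qquad q_i(l+1)^2=o(\Omega_l).
\]

It remains to bound the contribution of the atypical samples to $w(l+1)$. By Cauchy--Schwarz, any $k$ samples contribute at most $C\sqrt{k/n}$. If $M_{l+1}>c_*$, the atypical samples thus contribute at most $CL^{-20}M_{l+1}$. If $M_{l+1}\le c_*$, the $\lceil L\rceil$ samples with the largest $X_i$ contribute $C\sqrt{L/n}=o(\theta_0)$. By \eqref{eq:up}, the other atypical samples contribute at most $CL^{-40}M_{l+1}$. These constants do not depend on $C_2$, so choosing $C_2$ large completes the induction.

\textbf{Step 3: The trace exceeds $\Gamma n$ by time $T$.} Suppose it does not. Then $M_l\le2\theta_3$ for $l\le0.9T$, since otherwise the doubling argument of Step 2 would violate the trace bound within $C/\theta_3+CL=o(T)$ layers. In this period, therefore, $w_l=O(\theta_0)=o(1/T)$.

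We check the covariance hypothesis of Lemma \ref{lem:spread}(b) in setting (F). Suppose $X_i,X_j,w_l\le3\theta_3$. From $\sigma^{-4}=\frac14\int_0^\infty te^{-t\sigma^2/2}dt$ we get
\[
\operatorname{Cov}(\xi_i,\xi_j\mid\K)=\frac1{2m\chi}\,\E_t\Big[t\;\E_{\vec h\sim\mathcal N(\vec 0,\K_t)}\big(F_{ii}(\vec h)-\cT(\K)_{ii}\big)\big(F_{jj}(\vec h)-\cT(\K)_{jj}\big)\Big].
\]
By \eqref{eq:up} and the proof of Lemma \ref{lem:split}, the block of $\K_t$ on $\{i,j\}$ is $\I+O(n^{-c})$, and $\cT(\K)_{ii}=1+O(n^{-c})$. By \eqref{eq:mean}, $\overline{h_+}=(2\pi)^{-1/2}+O(n^{-c})$ in mean square. So the inner expectation is $1\{i=j\}\operatorname{Var}\Psi+O(n^{-c})$, as required. Once $X_i$ or $w_l$ exceeds $3\theta_3$, or the induction stops, we replace $\xi_i$ by independent $\mathcal N(0,1/m)$ variables. Lemma \ref{lem:spread}(b) applies to the modified sequences.

In either setting, we obtain w.h.p.\ $\sqrt n$ indices with $Y_i\ge C_0/T$ on $[T/2,T]$. Fewer than $\lceil L\rceil$ indices have $X_i>2\theta_3$ by time $0.9T$. So one of these $\sqrt n$ indices keeps $X_i\le2\theta_3$ until then, and its sequence is unmodified. By \eqref{eq:low}, it satisfies \eqref{eq:blow} with $l_0=T/2$ and $y=(C_0-1)/T$. For large $C_0$ it reaches $3\theta_3$ before time $0.9T$, a contradiction.

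\textbf{Step 4: The shares.} At the first layer with $\tr\K>\Gamma n$, the matrix $\K$ is regular and typical samples have $r_i^2\le2$. By \eqref{eq:noise}, their total share is at most $2\chi+o(1)$. Since $\det(\I+t\K/n)\ge1+t\Gamma$, taking the geometric mean with \eqref{eq:Phi} gives
\[
2\chi=\int_0^\infty\Phi(t)\,dt\le\int_0^\infty(1+t\Gamma)^{-1/4}e^{-t/8}\,dt+o(1).
\]
For large $\Gamma$ this is less than $\epsilon'/2$. The atypical samples, of which there are at most $n/L$, then hold a share of at least $1-\epsilon'$.

Finally, for $l\le N/L^{10}$, \eqref{eq:window} gives $|Y_i(l)|\le L^4/N$ for every $i$. Induction with \eqref{eq:up} gives $X_i(l)\le2L^4/N$ for every $i$ and $w_l\le3L^4/N$. Hence $(\K_t)_{ii}=1+o(1)$ for every $i$, and the shares are uniform by \eqref{eq:noise}.\qed

\end{document}
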